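# Limits of AR and ARMA Approximation to the Quantile-Crossing Spectrum of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline autoregression estimator of Li (2024) describes the quantile-crossing spectrum by an autoregressive (AR) model at each quantile level. Experience with ordinary spectra suggests that this works well for sharp peaks and that deep troughs call for an ARMA model. This paper bounds what the ARMA extension can gain in approximation accuracy. The results cover all stationary Gaussian processes with absolutely summable autocorrelations, at quantile levels bounded away from 0 and 1. Uniformly over this class, the quantile-crossing spectrum never falls below a fixed fraction of its geometric mean. Also uniformly, the Kullback–Leibler divergence of any ARMA model of order $p$ is matched, within a factor $1+\eta$ and an additive $\eta$, by an AR model of order $M(\eta)p$. Sharp peaks, on the other hand, can defeat both models. For an AR(2) process with pole radius $d\to1$ and a badly approximable peak frequency, the order needed for a small fixed error is of exact size $(1-d)^{-1/3}$, with or without moving-average terms. For a rational peak frequency it stays bounded.

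*Keywords*: autoregression, Diophantine approximation, linear prediction, maximum entropy spectrum, mixing time, quantile-frequency analysis.

## 1 Introduction

Let $\{y_t\}$ be a stationary process with a continuous marginal distribution and $\alpha$-quantile $q(\alpha)$. Denote by $R(\tau,\alpha)$ the autocovariance function of $u_t(\alpha):=\alpha-I(y_t\le q(\alpha))$. The quantile-crossing spectrum is
$$S(\omega,\alpha):=\sum_{\tau=-\infty}^{\infty}R(\tau,\alpha)\exp(-i\omega\tau).$$
It and its variants have been studied by Li (2012), Hagemann (2013), Dette et al. (2015), and Kley et al. (2016), among others.

Li (2024) estimates it by spline autoregression (SAR), which fits an AR($p$) model whose coefficients are splines in $\alpha$. Under the conditions of Theorem 1 of that paper, the estimator converges to the maximum entropy spectrum $S_p(\omega,\alpha)$ given by the Yule–Walker equations. The paper gives a sufficient condition for $S_p$ to approach $S$, but does not determine the size of the error. It closes by observing that all-pole models suit sharp peaks better than deep troughs, and by asking how an ARMA model could overcome this restriction.

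In this paper, we determine the limits of such an improvement for Gaussian processes with absolutely summable autocorrelations, at levels bounded away from 0 and 1. We find that deep troughs do not occur, however deep they are in the ordinary spectrum. We identify the error of $S_p$, up to constants, in terms of the mixing time of a random walk on the circle. We then prove a lower bound for all ARMA models, which shows that at any prescribed tolerance they save at most a constant factor in the order. None of these constants depends on the process. Finally, for the narrow-band AR(2) family used in the experiments of Li (2024), we show that the required order depends on the arithmetic nature of the peak frequency.

Several lines of earlier work are related. The spreading of spectral mass by clipping is classical (Van Vleck and Middleton 1966). Baxter (1962) and Berk (1974) treat AR approximation of a fixed positive spectrum, with constants that depend on that spectrum. Borichev et al. (2017) prove that a finitely valued stationary process is periodic if its finite-past prediction variances are summable. For nonperiodic processes this excludes spectral gaps, but it gives no positive lower bound on the spectrum.

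The closest quantitative results come from the theory of random features. There, Hermite expansions and entrywise matrix powers are used to bound smallest eigenvalues from below (Oymak and Soltanolkotabi 2020). For threshold functions of $p$ Gaussian variables with angular separation $\vartheta$, the worst-case bound has order $\vartheta/\sqrt{\log p}$; see Becchetti et al. (2026, Remarks 4.6 and 4.7) and the work cited there. Our lower bounds on $S$ and on the AR prediction variance use the same device. The main new step is a converse that holds for each individual process in the class. It is this converse that allows AR and ARMA models to be compared. Its proof borrows a sumset argument from Halász (1977) and an averaging argument from Aldous (1982); see also Peres and Sousi (2015).

Section 2 sets out the approximation problem. Section 3 treats troughs and the error of $S_p$. Section 4 contains the ARMA lower bound, and Section 5 the narrow-band examples. Section 6 discusses the scope of the results. Four auxiliary propositions are stated and proved in the Appendix.

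## 2 Approximation of Quantile-Crossing Spectrum

The following assumption is in force in Sections 2–5.

**(G)** $\{y_t\}$ is a stationary Gaussian process whose autocorrelations $\rho_\tau$ are absolutely summable, and $\alpha\in[\underline\alpha,\overline\alpha]\subset(0,1)$.

Strictly increasing transformations of such a process have the same $S$ and are therefore covered. Until Section 5, the positive constants $c$ and $C$ depend only on $\underline\alpha$ and $\overline\alpha$. Any further dependence is shown by a subscript.

We suppress $\alpha$ and regard spectra as functions of $x=\omega/2\pi$ on the circle $\mathbb R/\mathbb Z$. Integrals without limits are over this circle, $|E|$ is the Lebesgue measure of $E$, $\hat h(\tau)$ is a Fourier coefficient, and $z:=\exp(-i\omega)$.

For $p\ge1$, let $\mathcal M_p$ be the set of ARMA spectra $g=|B(z)|^2/|A(z)|^2$, where $A$ and $B$ are nonzero real polynomials of degree at most $p$. Their zeros are unrestricted. Let $\mathcal A_p\subset\mathcal M_p$ be the set of AR spectra, for which $B$ is constant. By the Fejér–Riesz theorem, $\mathcal A_p$ consists of the reciprocals of the nonzero, nonnegative, even trigonometric polynomials of degree at most $p$. For $g\in\mathcal M_p$, each set $\{g>t\}$ or $\{g<t\}$ is a union of at most $2p$ arcs.

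We measure error by the Kullback–Leibler spectral divergence
$$D(g,h):=\int\Big(\frac gh-\log\frac gh-1\Big).$$
Both directions are of interest. Least-squares and Whittle fitting target $D(S,g)$, whereas Li (2024) reports a discretized version of $D(g,S)$.

Let $\sigma_p^2$ be the residual variance of the Yule–Walker fit of order $p$, and define
$$\sigma_\infty^2:=\exp\int\log S,\qquad V(g):=\Big(\int S/g\Big)\exp\int\log g .$$
Theorem 1 below shows that $S$ is positive. By standard prediction theory (Brockwell and Davis 1991), $S_p$ and $S$ have the same Fourier coefficients up to lag $p$, and
$$\int S/S_p=1,\qquad \exp\int\log S_p=\sigma_p^2=\min_{g\in\mathcal A_p}V(g).$$
Because $t-1\ge\log t$, it follows that
$$D(S,g)\ge\log\frac{V(g)}{\sigma_\infty^2},\qquad \min_{g\in\mathcal A_p}D(S,g)=D(S,S_p)=\log\frac{\sigma_p^2}{\sigma_\infty^2}.\tag{1}$$

The normalized ordinary spectrum $\varphi:=\sum_\tau\rho_\tau z^\tau$ is an even, continuous probability density. The Hermite expansion of the indicator gives $R(\tau,\alpha)=G(\rho_\tau)$, where $G(\rho)=\sum_{k\ge1}b_k\rho^k$, $b_k\ge0$, and $G(1)=\alpha(1-\alpha)$. Hence
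$$S=\sum_{k\ge1}b_k\,\varphi^{*k},\tag{2}$$
where $\varphi^{*k}$ is the $k$-fold convolution. By Proposition 1 in the Appendix, for integers $K\ge1$ and $|\rho|\le1$,
$$\frac c{\sqrt K}\le\sum_{k\ge K}b_k\le\frac C{\sqrt K},\qquad \sum_{k\le K}kb_k\le C\sqrt K,\qquad G(1)-G(\rho)\le C\sqrt{1-\rho}.\tag{3}$$

Call a probability density $\nu$ *$N$-flat* if all eigenvalues of $[\hat\nu(j-j')]_{j,j'=0}^N$ are at least $1/2$. Call it *$\infty$-flat* if this holds for all $N$, or equivalently if $\nu\ge1/2$ almost everywhere. Convolution with a probability density preserves flatness. Define
$$T_N:=\min\{k\ge1:\varphi^{*k}\text{ is }N\text{-flat}\}\qquad(1\le N\le\infty).$$
This is a mixing time, at resolution $1/N$, of the random walk with step density $\varphi$. It is nondecreasing in $N$. It is finite because $\sum_{\tau\ne0}|\rho_\tau|^k\to0$ as $k\to\infty$.

We also use the Fejér kernel $W_n$, the probability density with $\hat W_n(\tau)=(1-|\tau|/n)_+$. On $|x|\le1/2$ it satisfies
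$$W_n(x)\le\min\Big\{n,\frac1{4nx^2}\Big\},\qquad\int_{|x|>\ell}W_n\le\frac1{2n\ell}.\tag{4}$$
If $\nu$ is $n$-flat, then $W_n*\nu\ge1/2$, because each value of $W_n*\nu$ is a Rayleigh quotient of the Toeplitz matrix.

Finally, if $|\{h>t\}|\le a\,t^{-\gamma}$ for all $t\ge1$, then integration in $t$ gives
$$\int\log^+(h/\Lambda)\le a\,\gamma^{-1}\Lambda^{-\gamma}\qquad(\Lambda\ge1).\tag{5}$$

## 3 Characterization of the AR Approximation

The first theorem says that $S$ is comparable to its minimum at most frequencies.

**Theorem 1.** *Under (G),*
$$c\,T_\infty^{-1/2}\le\min S\le\sigma_\infty^2\le C\,T_\infty^{-1/2},\tag{6}$$
*and*
$$|\{S>t\min S\}|\le C\,t^{-1/2}\qquad(t\ge1).\tag{7}$$
*The exponent $1/2$ in (7) cannot be increased.*

*Proof.* Write $T:=T_\infty$. Since $\varphi^{*k}\ge1/2$ for $k\ge T$, the first inequality in (6) follows from (2) and (3). The second is trivial.

Fix $t>0$. For $K=1,2,4,\dots$, let
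$$U_K:=\sum_{K\le k<2K}b_k\varphi^{*k}.$$
By (3), the weights in $U_K$ add up to at most $C_0K^{-1/2}$ for a constant $C_0$. Put $h:=C_0^{-1}K^{1/2}\min(U_K,t)$ and $a:=\int h$, and suppose that $a>0$. Then $\int h^2\le Ct K^{1/2}a$.

By Proposition 3, some $\varphi^{*j}$ with $j\le4K$ dominates a nonnegative function $h'$ with $\int h'=a$ and $\int h'^2\le Ha^2$, where $H:=CtK^{1/2}/a$. Proposition 2(a) then gives
$$T\le CKH^2/a\le Ct^2K^2/a^3 .$$
Solving for $a$, and using also $a\le1$, we obtain
$$\int\min(U_K,t)\le C\min\big\{K^{1/6}(t^2/T)^{1/3},\;K^{-1/2}\big\}.$$
This is trivially true when $a=0$.

The two terms in the minimum coincide at $K=\sqrt T/t$. Summing the geometric series on each side of this value yields
$$t\,|\{S>t\}|\le\int\min(S,t)\le\sum_K\int\min(U_K,t)\le C\,(t/\sqrt T)^{1/2}.$$
Thus $|\{S>tT^{-1/2}\}|\le Ct^{-1/2}$ for all $t>0$. This implies (7) and, by (5), the last inequality in (6).

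For sharpness, take $\rho_\tau=\exp(-\epsilon^2\tau^2)$. Then $R(\tau,\alpha)=G_1(\epsilon|\tau|)$, where $G_1(v):=G(e^{-v^2})$. By (A.1), $G_1$ is smooth on $[0,\infty)$, with $c_0:=-2G_1'(0)>0$ and $|G_1''(v)|\le Ce^{-v^2/2}$.

The Fourier coefficients of $|1-z|^2S/\epsilon$ are the second differences of $-R(\cdot,\alpha)/\epsilon$. As $\epsilon\to0$, the coefficient at lag zero tends to $c_0$, and the squares of the others add up to $O(\epsilon)$. Hence $S/\epsilon\to c_0/(4\sin^2\pi x)$ in measure. It follows that $\limsup(\min S)/\epsilon\le c_0/4$ and
$$\liminf_{\epsilon\to0}|\{S>t\min S\}|\ge(2/\pi)\arcsin(t^{-1/2}).\qquad\square$$

The next theorem is the counterpart for finite order. Let $\lambda_p$ denote the smallest eigenvalue of $[R(j-j',\alpha)]_{j,j'=0}^p$.

**Theorem 2.** *There is an absolute integer $\kappa$ such that, under (G), for every $p\ge1$,*
$$c\,T_p^{-1/2}\le\lambda_p\le\sigma_p^2,\qquad\sigma_{\kappa p}^2\le C\,T_p^{-1/2},\tag{8}$$
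*and*
$$|\{S_{\kappa p}>t\,T_p^{-1/2}\}|\le C\,t^{-1/3}\qquad(t>0).\tag{9}$$

*Proof.* By (2), $\lambda_p\ge\frac12\sum_{k\ge T_p}b_k$. Moreover, $\sigma_p^2$ is the quadratic form of the covariance matrix at a vector with first entry 1. This proves the first part of (8). The second part follows from (9) and (5), so it remains to prove (9).

Let $n:=\kappa p$, where $\kappa$ is a multiple of 4 to be chosen below. Fix $t>0$ with $s:=|\{S_n>t\}|>0$. The probability density $S_n/G(1)$ dominates $tI(S_n>t)/G(1)$. Apply Proposition 2(a) with $a=ts/G(1)$ and $H=1/s$. It shows that $(S_n/G(1))^{*m}$ is $\infty$-flat for some integer
$$1\le m\le C/(ts^3).\tag{10}$$

Now let $\nu:=(S/G(1))^{*m}$. Because $S$ and $S_n$ have the same Fourier coefficients up to lag $n$, so do their convolution powers. Therefore
$$W_n*\nu\ge1/2.\tag{11}$$
By (2), $\nu=\sum_kw_k\varphi^{*k}$, where $\{w_k\}$ is the law of a sum of $m$ independent copies of a variable $X$ with $\Pr\{X=k\}=b_k/G(1)$. By (3),
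$$\sum_{k>K}w_k\le m\,\mathrm E\min(X/K,1)\le CmK^{-1/2}.$$
We may thus choose $K\le Cm^2$ so that this tail is at most $1/8$.

Divide the circle into $n/4$ cells of length $\ell:=4/n$. Call a cell heavy if its $\nu$-mass exceeds $12\ell$, and let $E$ be the union of the other cells. The heavy cells and their immediate neighbors form a set $Z$ with $|Z|\le1/4$. By (11) and (4),
$$\frac38\le\int_{Z^c}W_n*\nu\le\int_E\nu+\frac18 .$$
Hence $h:=I_E\sum_{k\le K}w_k\varphi^{*k}$ has mass $a\ge1/8$. Its mass in each cell is at most $12\ell$, so (4) gives
$$W_n*h\le12\ell\Big(3n+2\sum_{j\ge1}\frac1{4nj^2\ell^2}\Big)\le150 .$$

By Proposition 3, some $\varphi^{*j}$ with $j\le2K$ dominates a nonnegative function $h'$ of mass $a$ such that
$$\sum_{|\tau|\le n/2}|\hat h'(\tau)|^2\le2\int h'\,(W_n*h')\le1200\,a\le H_0a^2,$$
where $H_0:=9600$. Take $\kappa:=4H_0$, so that $n/2=2H_0p$. Proposition 2(b) shows that a bounded convolution power of $\varphi^{*j}$ is $p$-flat. Consequently $T_p\le CK\le Cm^2$. Together with (10), this gives $s\le C(t\,T_p^{1/2})^{-1/3}$, which is (9). $\square$

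Combining (1), (6), and (8) gives the characterization
$$D(S,S_{\kappa p})-C\;\le\;\frac12\log\frac{T_\infty}{T_p}\;\le\;D(S,S_p)+C.\tag{12}$$
In words, the AR approximation is poor when the random walk mixes much faster at resolution $1/p$ than at full resolution.

*Remark 1.* If $\vartheta^2:=1-\max_{1\le\tau\le p}|\rho_\tau|$, diagonal dominance gives $T_p\le\lceil\vartheta^{-2}\log(4p)\rceil$. The first inequality in (8) then recovers the separation bound mentioned in Section 1. The converse $\sigma_{\kappa p}^2\le C\lambda_p$ is false for general spectra. For example, the spectrum $|1-z|^2$ has $\lambda_p\to0$ and $\sigma_p^2\ge1$.

## 4 Lower Bound for ARMA Models

The following bound holds for every member of $\mathcal M_p$. It therefore applies to every realization of an ARMA estimator of order $p$, whatever the sample size and however the parameters are smoothed across quantiles.

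**Theorem 3.** *Let $N(s):=\lceil32p/s^2\rceil$. Under (G), every $g\in\mathcal M_p$ satisfies*
$$D(S,g)\ge\frac12\int_0^1\log\frac{T_\infty}{T_{N(s)}}\,ds-C.\tag{13}$$

*Proof.* Let $E$ be a union of at most $2p$ arcs with $|E|=s>0$. Remove a length $\ell:=s/(8p)$ from both ends of each arc. The remaining set $E'$ has measure at least $s/2$. With $N:=N(s)$ and $k\ge T_N$, (4) gives
$$\frac s4\le\int_{E'}W_N*\varphi^{*k}\le\int_E\varphi^{*k}+\frac1{2N\ell}\le\int_E\varphi^{*k}+\frac s8 .$$
Thus
$$\int_E\varphi^{*k}\ge s/8\qquad(k\ge T_{N(s)}).\tag{14}$$
Put $\chi(s):=T_{N(s)}^{-1/2}$, which is nondecreasing in $s$. By (2), (3), and (14),
$$\int_ES\ge c\,s\,\chi(s)\ge c\int_0^{s}\chi(v)\,dv .$$

Apply this to $E=\{w>t\}$, where $w:=1/g$, and integrate over $t>0$. If $w^\downarrow$ is the decreasing rearrangement of $w$ on $(0,1)$, the result is
$$\int wS\ge c\int_0^1\chi(s)\,w^\downarrow(s)\,ds\ge c\,\exp\Big(\int_0^1\log\chi(s)\,ds+\int\log w\Big),$$
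where the last step is Jensen's inequality. Hence $V(g)\ge c\exp\int_0^1\log\chi(s)\,ds$. The assertion now follows from (1) and (6). $\square$

The additive constants in (12) and (13) could hide an advantage of ARMA models when the divergence is small. The next theorem covers this case, and both directions of the divergence.

**Theorem 4.** *For each $\eta\in(0,1)$ there is an integer $M$, depending only on $\eta$, $\underline\alpha$, and $\overline\alpha$, such that the following hold under (G) for all $p\ge1$ and $g\in\mathcal M_p$.*

*(a) $D(S,S_{Mp})\le(1+\eta)\,D(S,g)+\eta$.*

*(b) Some $\tilde g\in\mathcal A_{Mp}$ satisfies $D(\tilde g,S)\le D(g,S)+\eta$.*

*Proof.* (a) Write $D:=D(S,g)$ and $N:=\lceil512/\eta^2\rceil p$. Then $N(s)\le N$ for $s\ge\eta/4$. The integrand in (13) is nonnegative, so
$$\frac12\log\frac{T_\infty}{T_N}\le(1+\eta/2)D+C.\tag{15}$$
Let $g_0:=S_{\kappa N}$. By (12), $D(S,g_0)\le(1+\eta/2)D+C_1$ for a constant $C_1$. Since $D(S,S_n)$ is nonincreasing in $n$, this settles the case $D\ge2C_1/\eta$.

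Suppose that $D<2C_1/\eta$. Then (15) and (6) give $T_N^{-1/2}\le C_\eta\min S$. The inequality $t-\log t-1\ge t/2-1$ gives $\int S/g\le2D+2\le C_\eta$. By (9) and Markov's inequality, for $t\ge1$,
$$|\{g_0/g>t\}|\le|\{g_0>\sqrt t\,\min S\}|+|\{S/g>\sqrt t\}|\le C_\eta t^{-1/6}.$$
Put $\zeta:=\eta/6$. By (5), there is $\Lambda\le C_\eta$ such that $v:=\min(g_0/g,\Lambda)$ satisfies
$$\int\log v\ge\int\log(g_0/g)-\zeta .$$

Because $g_0/g\in\mathcal M_{p+\kappa N}$, Proposition 4 applies to $v+\zeta$ with tolerance $\zeta^2$. It provides an even trigonometric polynomial $P$ of degree at most $C_\eta p$ with
$$\zeta\le P\le v+2\zeta,\qquad\int|P-v-\zeta|\le3\zeta^2 .$$
The logarithm has Lipschitz constant $1/\zeta$ on $[\zeta,\infty)$, so $\int\log P\ge\int\log v-3\zeta$.

The spectrum $\tilde g:=g_0/P$ belongs to $\mathcal A_{Mp}$ for some $M\le C_\eta$. Since $\int S/g_0=1$,
$$\int S/\tilde g\le\int S/g+2\zeta,\qquad\int\log\tilde g\le\int\log g+4\zeta .$$
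Therefore $D(S,S_{Mp})\le D(S,\tilde g)\le D+\eta$.

(b) Rescale $S$ and $g$ by a common factor so that $\min S=1$. For $\Lambda\ge1$, let $g_1:=\min\{\max(g,1),\Lambda\}$. The value $g_1$ lies between $g$ and $S$ unless both exceed $\Lambda$. In that case the integrand of $D(g_1,S)$ is at most $\log(S/\Lambda)$. By (7) and (5),
$$D(g_1,S)\le D(g,S)+C\Lambda^{-1/2}.$$
Choose $\Lambda$ so that the last term is at most $\eta/2$.

Apply Proposition 4 to $1/g_1$ with tolerance $\eta/(6\Lambda^2)$. It gives an even trigonometric polynomial $P\ge1/\Lambda$ of degree at most $C_\eta p$ with $\int|P-1/g_1|\le\eta/(2\Lambda^2)$. Since $S\ge1$, the function $w\mapsto1/(wS)+\log(wS)$ has Lipschitz constant at most $\Lambda^2$ on $[1/\Lambda,\infty)$. Hence $D(1/P,S)\le D(g_1,S)+\eta/2$. $\square$

*Remark 2.* Part (a) is false for ordinary spectra. The MA($p$) spectrum $|1-z|^{2p}$ has partial autocorrelations $-p/(j+p)$. This is the formula of Hosking (1981), which is a rational identity in the differencing parameter. The divergence of the AR($n$) approximation is therefore at least $\sum_{j>n}p^2/(j+p)^2\ge p^2/(n+p+1)$. A bounded error thus requires an order of at least a constant multiple of $p^2$.

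## 5 Narrow-Band Examples

Fix $r\ge1$ and $\mathbf f=(f_1,\dots,f_r)\in(0,1/2)^r$. Let
$$y_t=r^{-1/2}\sum_{j=1}^r\xi_{j,t},\qquad \xi_{j,t}=2d\cos(2\pi f_j)\,\xi_{j,t-1}-d^2\,\xi_{j,t-2}+e_{j,t},\tag{16}$$
where the $\{\xi_{j,t}\}$ are independent stationary Gaussian AR(2) processes of unit variance. For every $d\in(0,1)$, the ordinary spectrum belongs to $\mathcal M_{2r}$. The first case in the experiments of Li (2024) has $r=1$, $f_1=1/5$, and $d=0.9$.

Let $\|\cdot\|$ denote distance to the integer lattice in the maximum norm. The vector $\mathbf f$ is *badly approximable* if $\inf_{\tau\ge1}\tau^{1/r}\|\tau\mathbf f\|>0$. Every quadratic irrational is an example with $r=1$. Write
$$d=e^{-\epsilon},\qquad p^*:=\epsilon^{-r/(r+2)}.$$
In this section, constants may also depend on $\mathbf f$, and $\epsilon$ is sufficiently small in terms of $\mathbf f$.

**Theorem 5.** *For the process (16), the following hold uniformly in $\alpha\in[\underline\alpha,\overline\alpha]$.*

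*(a) For every $\eta>0$ there is $p\le C_\eta p^*$ such that $D(S,S_p)\le\eta$ and $\inf_{g\in\mathcal A_p}D(g,S)\le\eta$. If $\mathbf f\in\mathbb Q^r$, one can take $p\le C_\eta$.*

*(b) Let $\mathbf f$ be badly approximable. For $1\le p\le p^*$,*
$$\frac1r\log\frac{p^*}p-C\le\inf_{g\in\mathcal M_p}D(S,g)\le D(S,S_p)\le\frac1r\log\frac{p^*}p+C.\tag{17}$$
*For $1\le p\le c\,p^*$,*
$$D(S_p,S)\ge c\,(p^*/p)^{1/r},\qquad\inf_{g\in\mathcal M_p}D(g,S)\ge c.\tag{18}$$

*(c) If $\mathbf f\notin\mathbb Q^r$ and $p$ is fixed, then $\inf_{g\in\mathcal M_p}D(S,g)$ and $D(S_p,S)$ tend to infinity as $d\to1$. For almost every $\mathbf f$, the same holds whenever $p\le(p^*)^{1-\gamma}$ with a fixed $\gamma\in(0,1)$.*

*Proof.* We first estimate the mixing times. Define
$$\Delta(\tau):=\|\tau\mathbf f\|+\sqrt{\epsilon\tau},\qquad\Delta_N:=\min_{1\le\tau\le N}\Delta(\tau),\qquad\theta:=\Delta_\infty .$$
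For $\tau\ge1$, the autocorrelation of $\{\xi_{j,t}\}$ is
$$\rho_{j,\tau}=d^\tau\,\frac{\cos(2\pi f_j\tau-\phi_j)}{\cos\phi_j},\qquad\tan\phi_j=\frac{1-d^2}{1+d^2}\cot(2\pi f_j),$$
so that $\phi_j=O(\epsilon)$. It follows that $1-\rho_{j,\tau}\le C(\epsilon\tau+\|\tau f_j\|^2)$.

For a bound in the other direction, use the inequalities
$$|\cos v|\le e^{-(\sin^2v)/2},\qquad\sin^2(v-\phi)\ge\tfrac12\sin^2v-\phi^2,\qquad|\sin\pi v|\ge2\|v\|.$$
They give $|\rho_{j,\tau}|\le\exp(-\epsilon\tau/2-\|2\tau f_j\|^2)$ for small $\epsilon$. Averaging over $j$ yields
$$1-\rho_\tau\le C\Delta(\tau)^2,\qquad|\rho_\tau|\le\exp\{-c\,\Delta(2\tau)^2\}.\tag{19}$$

Next we use a packing argument of the kind familiar from scattered data interpolation (Narcowich and Ward 1991). Let $t\ge1$, and consider the lags $\tau\le N$ with $\Delta(\tau)\le t\Delta_N$. The points $(\tau\mathbf f\bmod1,\,\epsilon\tau)$ lie in $[-t\Delta_N,t\Delta_N]^r\times[0,t^2\Delta_N^2]$. Cover this set by at most $Ct^{r+2}$ boxes with $r$ sides of length $\Delta_N/3$ and a last side of length $\Delta_N^2/9$. Two lags $\tau<\tau'$ in one box would give $\Delta(\tau'-\tau)<\Delta_N$, which is impossible. There are thus at most $Ct^{r+2}$ such lags. By (19), for real $k>0$ and $N\le\infty$,
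$$\sum_{\tau=1}^N|\rho_\tau|^k\le C\sum_{j\ge1}j^{r+2}\exp(-ck\Delta_{2N}^2\,j^2).\tag{20}$$

The right side is at most $1/4$ once $k\ge C\Delta_{2N}^{-2}$, and then $\varphi^{*k}$ is $N$-flat by diagonal dominance. On the other hand, predicting $u_t$ by $u_{t-\tau}$ gives $\sigma_p^2\le2\{G(1)-G(\rho_\tau)\}$ for $\tau\le p$. Combining these facts with (3), (6), and (19), we obtain
$$T_N\le C\Delta_{2N}^{-2},\qquad\sigma_p^2\le C\Delta_p,\qquad\min S\asymp\sigma_\infty^2\asymp T_\infty^{-1/2}\asymp\theta,\tag{21}$$
where $\asymp$ denotes equality up to constant factors.

Dirichlet's approximation theorem gives $\Delta_N\le CN^{-1/r}+\sqrt{\epsilon N}$. Hence
$$\Delta_N\le CN^{-1/r}\quad(N\le p^*),\qquad\theta\le C(p^*)^{-1/r}.\tag{22}$$

*Proof of (a).* Let $L:=\theta^2/\epsilon$, and let $\tau_0$ attain the minimum $\theta$. Then $1\le\tau_0\le L\le Cp^*$. If $b\mathbf f\in\mathbb Z^r$ for an integer $b\ge1$, then $L\le b$. It therefore suffices to find a suitable $p\le C_\eta L$.

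For $\delta\in(0,1]$, put $K:=\lceil\delta/\theta^2\rceil$ and split (2) into
$$S^{\rm hi}:=\sum_{k\ge K}b_k\varphi^{*k},\qquad S^{\rm lo}:=\sum_{k<K}b_k\varphi^{*k}.$$
We claim that
$$c\,\theta\le S^{\rm hi}\le C_\delta\theta,\qquad\Big|\frac{dS^{\rm hi}}{dx}\Big|\le C_\delta\theta L,\qquad\int|1-z^{\tau_0}|^2S^{\rm lo}\le C\sqrt\delta\,\theta.\tag{23}$$

The lower bound comes from the terms with $k\ge\max(K,T_\infty)$, since this maximum is at most $C\theta^{-2}$. For the next two bounds, note that the Fourier coefficients of $S^{\rm hi}$ are at most $C_\delta\theta|\rho_\tau|^K$ in absolute value. Now use $\sum_\tau|\rho_\tau|^{K/2}\le C_\delta$, from (20), and $|\tau||\rho_\tau|^{K/2}\le C/(K\epsilon)\le C_\delta L$, from (19). Finally, by (3) and (19), the integral in (23) equals
$$2\sum_{k<K}b_k(1-\rho_{\tau_0}^k)\le C\theta^2\sum_{k<K}kb_k\le C\theta^2\sqrt{K-1}\le C\sqrt\delta\,\theta .$$

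Let $\zeta\in(0,1/2)$. By (23), $\theta/S^{\rm hi}$ has Lipschitz constant at most $C_\delta L$ and is at least $1/C_\delta$. Jackson's theorem says that a Lipschitz function can be approximated uniformly by a trigonometric polynomial of degree $n$, with error at most $C/n$ times its Lipschitz constant. So there is an even trigonometric polynomial $P$ of degree at most $C_{\delta,\zeta}L$ with
$$|P\,S^{\rm hi}-1|\le\zeta .$$
In particular, $0<P\le C/\theta$, with $C$ independent of $\delta$.

To suppress $S^{\rm lo}$, let $J:=\lceil1/\zeta\rceil$ and $Q(z):=1-J^{-1}\sum_{j=1}^Jz^{j\tau_0}$. Then $\int|Q|^2\le1+\zeta$ and $|Q|\le J|1-z^{\tau_0}|$. Also $\int\log|Q|^2\ge0$ by Jensen's formula, because $Q(0)=1$. With $p:=\deg P+J\tau_0$,
$$\sigma_p^2\le V\Big(\frac1{P|Q|^2}\Big)\le\frac{(1+\zeta)^2+CJ^2\sqrt\delta}{1-\zeta}\,\exp\int\log S^{\rm hi}.$$
Choose $\delta$ so that $CJ^2\sqrt\delta\le\zeta$. Since $\exp\int\log S^{\rm hi}\le\sigma_\infty^2\le\sigma_p^2$, we conclude that
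$$D(S,S_p)\le C\zeta,\qquad\int\log(S/S^{\rm hi})\le C\zeta .$$
Furthermore, $PS\ge1-\zeta$, and so
$$D(1/P,S)\le\frac\zeta{1-\zeta}+\log(1+\zeta)+\int\log(S/S^{\rm hi})\le C\zeta .$$
Taking $\zeta$ small proves (a).

*Proof of (b).* For badly approximable $\mathbf f$, we have $\Delta(\tau)\ge c\,\tau^{-1/r}+\sqrt{\epsilon\tau}$. With (21) and (22), this gives $T_N\le CN^{2/r}$ and $\theta\asymp(p^*)^{-1/r}$. The lower bound in (17) follows from Theorem 3, and the upper bound from (1), (21), and (22).

Because $\int\log(S_p/S)=D(S,S_p)$, Jensen's inequality gives
$$D(S_p,S)\ge\exp\{D(S,S_p)\}-D(S,S_p)-1.\tag{24}$$
This proves the first inequality in (18).

For the second, use (7) and (21) to choose a constant $\Lambda$ with $|\{S\le\Lambda\theta\}|\ge3/4$. Given $g\in\mathcal M_p$, let $E:=\{g<2\Lambda\theta\}$. If $|E|<1/2$, then $g\ge2S$ on a set of measure at least $1/4$, and $D(g,S)\ge c$.

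Suppose that $|E|\ge1/2$. If $\delta/\theta^2\ge T_{128p}$, then $T_{128p}\le K\le2\delta/\theta^2$, so (14) and (3) give
$$\int_ES^{\rm hi}\ge c_1\theta/\sqrt\delta$$
for a constant $c_1$. Fix $\delta$ so that $c_1/\sqrt\delta\ge8\Lambda$. The condition $\delta/\theta^2\ge T_{128p}$ then holds for $p\le c\,p^*$. Since $S^{\rm hi}\le C_\delta\theta$, the set $E\cap\{S^{\rm hi}>4\Lambda\theta\}$ has measure at least $4\Lambda/C_\delta$. On this set $g\le S/2$, so again $D(g,S)\ge c$.

*Proof of (c).* By (21) and (22), $T_\infty\ge c\,(p^*)^{2/r}$. Theorem 3 gives $D(S,g)\ge\frac14\log(T_\infty/T_{128p})-C$. If $\mathbf f\notin\mathbb Q^r$ and $p$ is fixed, then $T_{128p}$ stays bounded by (21), so this lower bound diverges.

By the Borel–Cantelli lemma, almost every $\mathbf f$ satisfies $\|\tau\mathbf f\|\ge c_\gamma\tau^{-(1+\gamma)/r}$ for every $\gamma>0$ and $\tau\ge1$. Then $T_N\le C_\gamma N^{2(1+\gamma)/r}$. For $p\le(p^*)^{1-\gamma}$, Theorem 3 gives $D(S,g)\ge(\gamma^2/r)\log p^*-C_\gamma$. In both cases (24) supplies the assertion about $D(S_p,S)$. $\square$

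## 6 Concluding Remarks

For the quantile-crossing spectrum of a Gaussian process, the difficulty for all-pole models lies in the peaks. Troughs have bounded depth relative to the geometric mean. In contrast, a single AR(2) peak at a badly approximable frequency requires an order of size $(1-d)^{-1/3}$, and moving-average terms do not change this exponent. The frequency $1/5$ used by Li (2024) belongs to the exceptional rational case, where a bounded order suffices. All our bounds are uniform in $\alpha$, so they remain valid when the divergence is averaged over quantile levels with a common order, as in the SAR method.

The results concern approximation error, not sampling error. The constants are large and have not been optimized. A constant-factor saving from an ARMA model may well be useful at moderate sample sizes, and Theorem 5 makes no numerical claim for $d=0.9$. The AR spectra that attain the upper bounds for $D(\cdot,S)$ in Theorems 4 and 5 need not be the Yule–Walker spectra.

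The Gaussian assumption cannot simply be dropped from Theorem 1. Let $\{e_t\}$ be independent fair Bernoulli variables, let $\xi_t:=e_t(1-e_{t-1})$, and let $\{v_t\}$ be an independent sequence of independent uniform variables on $(0,1)$. The process $y_t:=v_t-\xi_t-\xi_{t-1}$ has median 0 and $I(y_t\le0)=\xi_t+\xi_{t-1}$, so $S(\pi,1/2)=0$. We do not know whether Theorem 4 extends to a natural class of non-Gaussian processes.

## Appendix: Auxiliary Results

**Proposition 1.** *The inequalities (3) hold.*

*Proof.* Let $q$ be the standard normal $\alpha$-quantile. The derivative of the bivariate normal distribution function with respect to the correlation equals its density (Plackett 1954). Thus
$$G'(\rho)=\frac{\exp\{-q^2/(1+\rho)\}}{2\pi\sqrt{1-\rho^2}}.\tag{A.1}$$
Hence $G(1)-G(\rho)=\sum_kb_k(1-\rho^k)$ is at most $C\sqrt{1-\rho}$ on $[-1,1]$ and at least $c\sqrt{1-\rho}$ on $[0,1]$.

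Let $\beta_K:=\sum_{k\ge K}b_k$. Taking $\rho=1-1/K$ gives $(1-e^{-1})\beta_K\le CK^{-1/2}$. It follows that $\sum_{k\le K}kb_k\le\sum_{j\le K}\beta_j\le C\sqrt K$. Next take $\rho=1-1/(JK)$ and use $1-\rho^k\le k(1-\rho)$. This gives
$$c\,(JK)^{-1/2}\le CJ^{-1}K^{-1/2}+\beta_K .$$
A sufficiently large constant $J$ yields $\beta_K\ge cK^{-1/2}$. $\square$

The counting step in the next proof is the sumset argument of Halász (1977).

**Proposition 2.** *Let $\nu$ be a probability density on the circle, and let $0\le h\le\nu$ with $a:=\int h>0$.*

*(a) If $\int h^2\le Ha^2$, then $\nu^{*m}$ is $\infty$-flat for all $m\ge CH^2/a$, where $C$ is absolute.*

*(b) If $H$ is an integer and $\sum_{|\tau|\le2HN}|\hat h(\tau)|^2\le Ha^2$, then $\nu^{*m}$ is $N$-flat for all $m\ge C_H/a$, where $C_H$ depends only on $H$.*

*Proof.* In both cases $H\ge1$. Put $\psi:=h/a$ and $\varrho(\tau):=(1-|\hat\psi(\tau)|^2)^{1/2}$. If $Y$ and $Y'$ are independent with density $\psi$, then $2\varrho(\tau)^2=\mathrm E|e^{2\pi i\tau(Y-Y')}-1|^2$. Hence $\varrho$ is subadditive. With $N=\infty$ in case (a), we first find an integer $l$ such that
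$$\sum_{0<|\tau|\le N}|\hat\psi(\tau)|^l\le1/4.\tag{A.2}$$

In case (a), let $\mathcal B(u):=\{\tau:\varrho(\tau)\le u\}$. Parseval's identity gives $\#\mathcal B(1/2)\le4H/3$. For $0<u\le1/2$, put $j:=\lfloor1/(2u)\rfloor\ge1/(4u)$. The $j$-fold sumset of $\mathcal B(u)$ lies in $\mathcal B(1/2)$. Being a sumset of integers, it has at least $j(\#\mathcal B(u)-1)+1$ elements. Therefore $\#\mathcal B(u)-1\le6Hu$. Splitting the sum according to whether $\varrho(\tau)\le1/2$, we obtain
$$\sum_{\tau\ne0}|\hat\psi(\tau)|^l\le6H\int_0^\infty l\,u^2e^{-lu^2/2}\,du+H(3/4)^{(l-2)/2}\qquad(l\ge2).$$
The integral equals $\sqrt{\pi/(2l)}$, so (A.2) holds with $l=\lceil CH^2\rceil$.

In case (b), suppose that $0<|\tau|\le N$ and $\varrho(\tau)\le1/(4H)$. Then $|\hat\psi|^2\ge3/4$ at each of $\tau,2\tau,\dots,2H\tau$, which contradicts the hypothesis. The sum in (A.2) is thus at most $H\{1-(4H)^{-2}\}^{(l-2)/2}$, and $l$ can be chosen in terms of $H$ alone.

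Now write $\nu=a\psi+(1-a)\psi_1$ with a probability density $\psi_1$, and expand $\nu^{*m}$ as a binomial mixture. By (A.2) and diagonal dominance, each component with at least $l$ factors $\psi$ has all the relevant Toeplitz eigenvalues at least $3/4$. If $ma\ge\max(2l,16)$, Chebyshev's inequality shows that these components have total weight at least $3/4$. The other components contribute positive semidefinite matrices, and $9/16>1/2$. $\square$

The next proposition replaces a mixture of convolution powers by a single power. Its proof adapts the argument of Aldous (1982) for reversible Markov chains.

**Proposition 3.** *Let $\mathcal E(h)$ denote either $\int h^2$ or $\int h\,(W_n*h)$. Suppose that $0\le h\le\sum_{k=1}^Kw_k\varphi^{*k}$, where $w_k\ge0$ and $\sum_kw_k\le1$. Then there are $j\le2K$ and $0\le h'\le\varphi^{*j}$ with $\int h'=\int h$ and $\mathcal E(h')\le4\,\mathcal E(h)$.*

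*Proof.* Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $\mathcal E$. It is nonnegative on pairs of nonnegative functions. Because $\varphi$ is an even probability density, convolution with $\varphi$ is a self-adjoint contraction for this form.

Write $h=\sum_kh_k$ with $0\le h_k\le w_k\varphi^{*k}$. For $K<j\le2K$, define
$$h^{(j)}:=\sum_{k=1}^Kh_k*\varphi^{*(j-k)}.$$
Then $0\le h^{(j)}\le\varphi^{*j}$ and $\int h^{(j)}=\int h$. For fixed $k$ and $k'$, the numbers $2j-k-k'$ are distinct elements of $\{1,\dots,4K\}$. Therefore
$$\sum_{j=K+1}^{2K}\mathcal E(h^{(j)})=\sum_{k,k'}\sum_{j=K+1}^{2K}\langle h_k,\varphi^{*(2j-k-k')}*h_{k'}\rangle\le\sum_{l=1}^{4K}\langle h,\varphi^{*l}*h\rangle\le4K\,\mathcal E(h).$$
At least one of the $K$ terms on the left is at most $4\,\mathcal E(h)$. $\square$

**Proposition 4.** *Let $v$ be even and continuous with $0\le v\le\Lambda$, and suppose that every set $\{v>t\}$ is a union of at most $J$ arcs. For each tolerance $\zeta>0$, there is an even trigonometric polynomial $P$ of degree at most $J\Lambda^2/\zeta^2$ such that*
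$$\min v\le P\le v+\zeta,\qquad\int|P-v|\le3\zeta .$$

*Proof.* Let $\ell:=\zeta/(2J\Lambda)$, $n:=\lceil J\Lambda^2/\zeta^2\rceil$, and $v_0(x):=\min_{|x'-x|\le\ell}v(x')$. Take $P:=W_n*v_0$, which has degree at most $n-1$ and is at least $\min v$. By (4), $P\le v+\Lambda/(2n\ell)\le v+\zeta$.

Passing from $v$ to $v_0$ reduces the measure of each upper level set by at most $2J\ell$. Hence $\int P=\int v_0\ge\int v-\zeta$, and
$$\int|P-v|=2\int(P-v)_+-\int(P-v)\le3\zeta.\qquad\square$$

## References

Aldous, D. (1982). Some inequalities for reversible Markov chains. *Journal of the London Mathematical Society*, 25, 564–576.

Baxter, G. (1962). An asymptotic result for the finite predictor. *Mathematica Scandinavica*, 10, 137–144.

Becchetti, L., Russo, M., and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

Berk, K. (1974). Consistent autoregressive spectral estimates. *Annals of Statistics*, 2, 489–502.

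Borichev, A., Sodin, M., and Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

Brockwell, P., and Davis, R. (1991). *Time Series: Theory and Methods* (Second Edition). New York: Springer.

Dette, H., Hallin, M., Kley, T., and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: An $L_1$-approach to spectral analysis. *Bernoulli*, 21, 781–831.

Hagemann, A. (2013). Robust spectral analysis. arXiv:1111.1965.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8, 197–211.

Hosking, J. (1981). Fractional differencing. *Biometrika*, 68, 165–176.

Kley, T., Volgushev, S., Dette, H., and Hallin, M. (2016). Quantile spectral processes: Asymptotic analysis and inference. *Bernoulli*, 22, 1770–1807.

Li, T.-H. (2012). Quantile periodograms. *Journal of the American Statistical Association*, 107, 765–776.

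Li, T.-H. (2024). Quantile-crossing spectrum and spline autoregression estimation. arXiv:2412.02513 (version dated September 3, 2025).

Narcowich, F., and Ward, J. (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *Journal of Approximation Theory*, 64, 69–94.

Oymak, S., and Soltanolkotabi, M. (2020). Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1, 84–105.

Peres, Y., and Sousi, P. (2015). Mixing times are hitting times of large sets. *Journal of Theoretical Probability*, 28, 488–519.

Plackett, R. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Van Vleck, J., and Middleton, D. (1966). The spectrum of clipped noise. *Proceedings of the IEEE*, 54, 2–19.
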